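# The Total Eigenvector Rotation of a Training Instability Is $\sqrt2\,\pi$

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent (GD) becomes unstable, the leading eigenvector of the loss Hessian rotates. Wang and Roberts found that it rotates faster at larger learning rates, and conjectured that this rotation allows stability to return. We ask how far it rotates in total.

Near the stability threshold, the answer does not depend on the loss. Over one instability beside a manifold of minima, the step-by-step rotations of the leading eigenvector into the flat directions add up to $\sqrt2\,\pi$ radians. For small initial perturbations, the error is quadratic in the excess sharpness. Under weak progressive sharpening, each cycle at the edge of stability accumulates between $\sqrt2\,\pi$ and $2\pi$.

With any number of eigenvalues at the threshold, stability cannot return before the leading eigenspace has accumulated a rotation of $\pi/\sqrt2-o(1)$. This constant is sharp.

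**Highlights**

- The learning rate sets the speed of rotation, but to first order it does not change the total.
- Sharpness oscillates with angular frequency equal to the per-step rotation into the flat directions.
- A fixed amount of rotation is necessary to resolve an instability, however weak the instability is.

**Keywords:** Training Instabilities, Eigenvector Rotation, Edge of Stability, Gradient Descent

## 1. Introduction

GD often survives learning rates above the classical stability limit. The iterates oscillate, the loss spikes, the sharpness falls, and training continues from a flatter point [1, 2]. Wang and Roberts [3] drew attention to what the Hessian eigenvectors do during these episodes. Their *Rotational Polarity of Eigenvectors* (RPE) describes the direction of rotation and its growth with the learning rate. They also conjecture that rotation enables the flattening that ends an instability.

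RPE concerns the rate of rotation. If rotation is what resolves an instability, the accumulated amount should matter too. **Through what total angle does the leading eigenvector turn during one instability?**

One might expect the answer to depend on the architecture, and to vanish as the instability becomes weak. We show that it is a numerical constant. After an example in Sec. 3, we prove in Sec. 4 that one instability accumulates $\sqrt2\,\pi$ radians, about $255^\circ$. In Sec. 5 we add progressive sharpening, and the total per cycle becomes a universal function with range $(\sqrt2\,\pi,2\pi)$. In Sec. 6 we allow any number of unstable eigenvalues and prove a sharp lower bound on the rotation needed to regain stability. This establishes a quantitative, near-threshold form of the conjecture in [3].

All three theorems concern the discrete GD iterates on general smooth losses.

## 2. Background

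**Gradient descent and stability.** Let $\mathcal L$ be a $C^\infty$ loss, and let
$$\theta_{t+1}=F(\theta_t):=\theta_t-\eta\nabla\mathcal L(\theta_t).$$
We absorb the learning rate by writing $H:=\eta\nabla^2\mathcal L$ and $\Gamma:=\eta D^3\mathcal L$. The largest eigenvalue of $H$ is $\lambda$, so the stability threshold is $\lambda=2$. Vector norms are Euclidean and matrix norms are operator norms.

**Perturbation of the leading eigenpair.** Write $\Gamma[a,b]$ for the vector obtained by leaving one argument of $\Gamma$ open. If $\lambda$ is simple with unit eigenvector $v$, then
$$\nabla\lambda=\Gamma[v,v],\qquad Dv[a]=(\lambda I-H)^{+}\,\Gamma[a,v],\tag{1}$$
where $+$ denotes the pseudoinverse. The first identity drives the self-stabilization mechanism of Damian, Nichani and Lee [4]. Taking $a=v$ in the second shows that the same vector $\nabla\lambda$ also drives rotation.

**Related work.** App. A discusses earlier results and the sources of our techniques. All proofs are in App. B.

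## 3. Two Observations on a Diagonal Linear Network

Consider the toy example of [3], $\mathcal L=\frac12(\vartheta_1\vartheta_2)^2$, with $\eta=1$. Start with $\vartheta_1$ very small and $\vartheta_2^2=2+\delta_0$. The angle $\phi$ between $v$ and the first axis satisfies
$$\tan2\phi=\frac{4\vartheta_1\vartheta_2}{\vartheta_2^2-\vartheta_1^2}.$$

First, $\vartheta_1$ changes sign at every step, so the eigenvector swings from side to side. It ends almost where it began. The informative quantity is therefore the length of its path, $\sum_t|\phi_{t+1}-\phi_t|$.

Second, this length barely depends on the strength of the instability. Iterating the recursion gives the following approximate values, which serve only as an illustration.

| Excess sharpness $\delta_0$ | Largest one-step angle | Sum of all angles |
|---|---|---|
| 0.25 | 0.37 | 4.42 |
| 0.50 | 0.72 | 4.35 |

Doubling $\delta_0$ nearly doubles the peak speed, while the total stays close to $\sqrt2\,\pi\approx4.44$.

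## 4. The Total Rotation of an Instability

### 4.1 Problem setting

**Condition 4.1 (Standing conditions).**

- **(C1)** *Valley.* The point $\theta_*$ lies on a smooth manifold $\mathcal M$ of local minima, and $\ker H(m)=T_m\mathcal M$ for all $m\in\mathcal M$.
- **(C2)** *Threshold.* $\lambda(\theta_*)=2$, with eigenspace $E$ of dimension $k$.
- **(C3)** *Coupling.* For each nonzero $a\in E$, there are $b\in E$ and $e\in T_{\theta_*}\mathcal M$ with $\Gamma[a,b,e]\ne0$ at $\theta_*$.

For a smooth network with squared loss, (C1) holds near every interpolating point where the Jacobian of the outputs has full row rank. For $k=1$, (C3) says that $\nabla_{\mathcal M}\lambda$, the gradient of $\lambda$ along the valley, is nonzero.

Near $\theta_*$, the spectrum of $H(\theta)$ splits into three separated groups. There are $k$ *leading* eigenvalues near $2$, there are $\dim\mathcal M$ *flat* eigenvalues near $0$, and any others lie in between. Let $P(\theta)$ and $Q(\theta)$ be the spectral projectors of the leading and flat groups. Both are smooth in $\theta$.

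**Definition 4.2 (Rotation and surplus).** The *rotation* and the *flat rotation* at step $t$ are
$$\omega_t:=\arcsin\|(I-P(\theta_t))P(\theta_{t+1})\|,\qquad \omega^\flat_t:=\arcsin\|Q(\theta_t)P(\theta_{t+1})\|\le\omega_t .$$
Let $m_t$ be the point of $\mathcal M$ nearest to $\theta_t$, and set
$$d_t:=|\theta_t-m_t|,\qquad \delta_t:=\lambda(m_t)-2 .$$

For $k=1$, $\omega_t$ is the angle between consecutive leading eigenvectors, and $\omega_t^\flat$ is the part directed into the flat subspace. The quantity $\delta_t$ is the instability surplus of [3], measured on the valley floor.

For $k=1$, let $(\mu_j,v_j)$ be the intermediate eigenpairs of $H(m)$, and define
$$\kappa(m):=\Bigg(1+\sum_j\frac{\lambda^2}{(\lambda-\mu_j)^2}\,\frac{\langle\nabla\lambda,v_j\rangle^2}{|\nabla_{\mathcal M}\lambda|^2}\Bigg)^{1/2}\ge1 .$$
If the Hessian has rank one on $\mathcal M$, then $\kappa=1$ and $\omega_t=\omega_t^\flat$. This is the case at the nondegenerate minima of the scalar-output diagonal linear networks and sums of products in [3].

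Constants in $O(\cdot)$ may depend on the loss, but never on time or on the initial point.

### 4.2 Coupling of rotation and flattening

**Proposition 4.3 (One step).** *Under Cond. 4.1 with $k=1$, suppose that $\theta_t=m_t+x\,v(m_t)+O(x^2)$ is near $\theta_*$. Then*
$$\omega_t^\flat=|x|\,|\nabla_{\mathcal M}\lambda(m_t)|+O(x^2),\qquad \omega_t=\kappa(m_t)\,\omega_t^\flat+O(x^2),$$
*and*
$$\delta_{t+1}=\delta_t-\tfrac12(\omega_t^\flat)^2+O(|x|^3).\tag{2}$$

Proof in App. B.2. The third derivatives of the loss have cancelled from the leading term of (2). A given rotation therefore comes with the same amount of flattening in every model.

### 4.3 A universal total

**Theorem 4.4 (Total rotation).** *Under Cond. 4.1 with $k=1$, there is $c>0$ with the following property. Suppose that $|\theta_0-\theta_*|\le c$ and $0<d_0\le c|\delta_0|$. Then GD stays within $O(|\delta_0|)$ of $\theta_0$ and converges to a point of $\mathcal M$. Moreover:*

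**(a) Stable start.** *If $\delta_0<0$, then $\sum_t\omega_t=O(d_0/|\delta_0|)$.*

**(b) Unstable start.** *If $\delta_0>0$ and $|\langle\theta_0-m_0,v(m_0)\rangle|>d_0^2/c$, then*
$$\sum_{t=0}^\infty\omega_t^\flat=\sqrt2\,\pi+O\Big(\delta_0^2+\frac{d_0}{\delta_0}\Big),\qquad \sum_{t=0}^\infty\omega_t=\sqrt2\,\pi\,\kappa(\bar m)+O\Big(\delta_0^2+\frac{d_0}{\delta_0}\Big).$$
*Here $\bar m$ is the point where the flow line of $\nabla_{\mathcal M}\lambda$ through $m_0$ meets $\{\lambda=2\}$.*

**(c) Peak speed.** *In case (b),*
$$\max_t\omega_t^\flat=\sqrt2\,\delta_0+O(\delta_0^2+d_0),\qquad \lim_{t\to\infty}\delta_t=-\delta_0+O(\delta_0^2+d_0).$$

Proof in App. B.3. The extra hypothesis in (b) ensures that the instability is triggered. It excludes only displacements within an angle $O(d_0)$ of being orthogonal to $v$.

The constant has a geometric explanation. The oscillation grows by a factor $1+\delta_t$ per step, so (2) suggests the equations $\dot\delta=-\omega^2/2$ and $\dot\omega=\delta\omega$. The point $(\delta,\omega/\sqrt2)$ then moves on a circle with angular speed $\omega/\sqrt2$. An instability traverses half of this circle, whatever its radius.

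The theorem goes beyond this picture in two ways. Its error does not grow with the duration of the episode, which diverges as $d_0\to0$. It also has no term of order $\delta_0$. Discretization, the bending of the valley and the fourth derivatives of the loss each contribute at that order, but their effects on the two halves of the episode cancel.

The constants are uniform for nearby learning rates (App. B.3). So if we fix the starting minimum, let $d_0\to0$ and raise $\eta$ through the threshold, the total flat rotation jumps from $0$ to $\sqrt2\,\pi$ and is then constant to first order. The growth with the learning rate described by RPE appears in the peak speed (c).

## 5. Total Rotation under Progressive Sharpening

At the edge of stability, progressive sharpening makes instabilities recur. Following Berthier [5], we model this by running GD on a slightly tilted valley, $\mathcal L+\epsilon\mathcal L_1$, with $\mathcal L_1$ smooth. The angles are computed from the tilted Hessian, while $m_t$ and $\delta_t$ still refer to $\mathcal L$.

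Let $k=1$, and assume that the sharpening rate
$$\alpha(m):=-\eta\,\langle\nabla\mathcal L_1(m),\nabla_{\mathcal M}\lambda(m)\rangle$$
is positive at $\theta_*$. After rescaling, the self-stabilization equations of [4] are
$$\dot S=1-A^2,\qquad \dot A=SA,\qquad A>0.\tag{3}$$
They conserve $h^2:=S^2+A^2-1-2\log A$. For $h>0$ the solution is periodic, with period $\tau(h)$ and $\max S=h$. Define
$$\Omega(h):=\sqrt2\int_0^{\tau(h)}A(t)\,dt .$$

**Theorem 5.1 (Rotation per cycle).** *In this setting, let $m_0$ be near $\theta_*$ and put $\sigma:=\sqrt{\epsilon\,\alpha(m_0)}$. Let $(S,A)$ solve (3), with $h$ in a fixed compact subset of $(0,\infty)$. Suppose that*
$$\delta_0=\sigma S(0),\qquad \theta_0=m_0\pm\frac{\sqrt2\,\sigma A(0)}{|\nabla_{\mathcal M}\lambda(m_0)|}\,v(m_0)+O(\epsilon).$$
*Put $T:=\lceil\tau(h)/\sigma\rceil$. Then the following hold as $\epsilon\downarrow0$, with constants that may also depend on the compact set.*

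**(a) Tracking.** *For $t\le T$, we have $\delta_t=\sigma S(\sigma t)+O(\epsilon)$ and $\omega_t^\flat=\sqrt2\,\sigma A(\sigma t)+O(\epsilon)$.*

**(b) Total.**
$$\sum_{t<T}\omega^\flat_t=\Omega(h)+O(\sqrt\epsilon),\qquad \sum_{t<T}\omega_t=\kappa(m_0)\,\Omega(h)+O(\sqrt\epsilon).$$

**(c) Range.** *The function $\Omega$ is decreasing, with*
$$\sqrt2\,\pi<\Omega(h)<2\pi,\qquad \Omega(0^+)=2\pi,\qquad \Omega(\infty)=\sqrt2\,\pi .$$

Proof in App. B.4. Gentle cycles accumulate one full turn. Violent cycles approach the value for an isolated instability.

Differentiating (3) gives $\ddot S=-2A^2S$, which in the original units reads
$$\ddot\delta=-(\omega^\flat)^2\,\delta .$$
The surplus is thus an oscillator whose angular frequency is the flat rotation per step. For example, a gentle cycle in which the eigenvector turns by $6^\circ$ per step into the flat subspace should last about $60$ steps. This prediction has no fitted parameters.

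## 6. Rotation Is Necessary to Resolve an Instability

When several eigenvalues are near the threshold, they can cross, and the oscillation can move between their eigenvectors. The dynamics no longer reduce to a planar system. A sharp lower bound nevertheless survives.

**Theorem 6.1 (Minimal rotation).** *Under Cond. 4.1 with any $k\ge1$, there are $c,C>0$ with the following property. Suppose that the GD iterates $\theta_0,\dots,\theta_T$ for $\mathcal L$ lie within distance $R\le c$ of $\theta_*$, and that $\delta_0>0\ge\delta_T$. Then*
$$\sum_{t<T}\omega_t\ \ge\ \sum_{t<T}\omega_t^\flat\ \ge\ \frac{\pi}{\sqrt2}-C\Big(R+\frac{d_0}{\delta_0}\Big).$$
*For every $k$, the constant $\pi/\sqrt2$ is best possible.*

Proof in App. B.5. No gap between the $k$ leading eigenvalues is required. The bound also holds for the Grassmannian distance used in [3], which is at least the largest principal angle $\omega_t$.

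The theorem identifies which rotation is necessary. Mixing of eigenvectors inside the leading subspace contributes nothing to $\omega_t^\flat$. The subspace itself must tilt into the flat directions, by about $127^\circ$ in total. This amount does not shrink as $\delta_0\to0$, provided that $d_0/\delta_0\to0$.

## 7. Conclusion

The eigenvector rotation reported by Wang and Roberts obeys exact laws near the stability threshold. Regaining stability takes an accumulated flat rotation of at least $\pi/\sqrt2$. A complete instability in one direction takes $\sqrt2\,\pi$, and a cycle under progressive sharpening takes between $\sqrt2\,\pi$ and $2\pi$.

These results are local. They assume a smooth loss with an exact or slightly tilted valley, and they do not cover minibatch noise or learning rates far above the threshold. For $k\ge2$, we have bounded only the rotation up to the return of stability. Whether a complete instability always takes at least $\sqrt2\,\pi-o(1)$ remains open.

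## Appendix A. Related Works

**Eigenvector rotation.** Wang and Roberts [3, 6] observed rotations during instabilities and derived approximate one-step formulas in diagonal linear networks. Our question comes from their work, although our proofs do not use its results. They also report that the rotation looks smooth only at even lags, which agrees with the alternating sign in (7) below.

Chen et al. [7] measure per-step rotation in language models. They prove that it can exceed $75^\circ$ in a logistic regression problem far above the threshold. Liao and Kyrillidis [8] bound the drift of a proxy for the leading subspace from above, under gradient flow. Marion [9] and Regis and Chewi [10] model how the *oscillation direction* turns toward the sharpest eigenvector, which differs from the motion of the eigenspace itself. We know of no earlier result that determines the rotation accumulated over an instability, or bounds it below for general losses.

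**Self-stabilization and normal forms.** The sharpness-reducing drift, the system (3) and its conserved quantity are due to Damian et al. [4]. Berthier [5] derives (3) and a multi-eigenvalue analogue formally in the tilted valley. MacDonald et al. [11] prove a normal form near a hypersurface of minima, and Gan [12] uses center-manifold reduction to study the decrease of sharpness. Our reduction follows these approaches.

The overshoot of sharpness below the threshold is also known. For instance, Hofmann [13] computes the endpoint of a near-threshold burst in a two-factor model. The endpoint formula in Theorem 4.4(c) is included only for comparison.

**Classical tools.** When accumulated rotation is used as time, (3) becomes the equation of Abresch and Langer [14] for self-similar solutions of curve shortening. Theorem 5.1(c) is then their theorem on its period. What is new is that this period measures eigenvector rotation in GD. The angle in App. B.5 is a variant of the Prüfer angle from oscillation theory.

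## Appendix B. Proofs

### B.1 Proof outlines

We first show that each orbit is exponentially close to an orbit on a center manifold, and compute one step there. For Theorem 4.4, we write the rotation as the increment of a polar angle and show that the first correction integrates to zero. For Theorem 5.1, we identify GD with an Euler scheme for (3). For Theorem 6.1, we use an angle centered at the point where stability returns, and bound its increments by the rotation.

Throughout, a prime denotes the value after one GD step.

### B.2 Reduction and proof of Proposition 4.3

#### Auxiliary results

Choose an orthonormal basis $e_1,\dots,e_n$ of $T_{\theta_*}\mathcal M$. Let $m(y)\in\mathcal M$ be the point with $\langle m(y)-\theta_*,e_j\rangle=y_j$. Let $V(y)$ and $W(y)$ be smooth orthonormal frames for the leading and intermediate eigenspaces at $m(y)$. We use the coordinates
$$\theta=m(y)+V(y)x+W(y)w,\qquad u:=(x,y).$$
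By (C1), the point of $\mathcal M$ nearest to $\theta$ is $m(y)$.

Put $D(y):=V^\top(H-2I)V$ and $B(y):=I-W^\top HW$, evaluated at $m(y)$. In the coordinates $(x,y,w)$, the Jacobian of $F$ at $m(y)$ is
$$\operatorname{diag}\big(-I-D(y),\ I,\ B(y)\big),\qquad D(0)=0,\quad\|B(0)\|<1.\tag{4}$$

We use the center manifold theorem [15, Thm. 2.1] in the following form. Suppose that a $C^\infty$ map fixes $0$ and that its Jacobian there has spectral radius one. Then, for any prescribed finite smoothness, there is a locally invariant manifold through $0$ tangent to the generalized eigenspace of the eigenvalues of modulus one. The map need not be invertible.

This gives a locally invariant graph $\mathcal C=\{w=\chi(u)\}$ with $\chi(0)=0$ and $D\chi(0)=0$. We take it smooth enough for the finitely many Taylor expansions below. Let $f(u)$ be the $u$-component of $F(u,\chi(u))$, and put $\tilde w:=w-\chi(u)$.

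Invariance of $\{\tilde w=0\}$ and (4) give $|\tilde w'|\le\rho|\tilde w|$ near $\theta_*$, for some $\rho\in(0,1)$. All nearby fixed points therefore lie on $\mathcal C$, so $\chi(0,y)=0$. Differentiating the invariance relation at $(0,y)$ gives
$$\partial_x\chi\,(-I-D)=B\,\partial_x\chi .$$
The spectra of $-I-D$ and $B$ are disjoint, so $\partial_x\chi(0,y)=0$. Hence $\chi=O(|x|^2)$.

By (4), $\partial u'/\partial w$ vanishes on $\mathcal M$. Writing $d$ for the distance to $\mathcal M$, we obtain
$$|\tilde w'|\le\rho|\tilde w|,\qquad |u'-f(u)|\le C\,d\,|\tilde w|.\tag{5}$$

**Lemma B.1 (Shadowing).** *There is a ball $\mathcal U$ about $\theta_*$ with the following property. If $\theta_t\in\mathcal U$ for $0\le t\le T\le\infty$, then some GD orbit $\hat\theta_t$ on $\mathcal C$ satisfies*
$$|\theta_t-\hat\theta_t|\le C\rho^td_0,\qquad |u_0-\hat u_0|\le Cd_0^2 .$$
*If $T<\infty$, we may take $\hat u_T=u_T$. The sums of $\omega_t$ along the two orbits differ by $O(d_0)$, and so do the sums of $\omega_t^\flat$.*

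*Proof.* Choose $\ell\in(1,2)$ with $\ell^2\rho<1$. The matrix $Df(0)$ is an isometry. Cutting off the nonlinear part of $f$ outside a small ball therefore makes $f$ a global diffeomorphism whose inverse is $\ell$-Lipschitz. Near $\theta_*$, the map $F$ is $\ell$-Lipschitz and fixes $\mathcal M$, so $d_j\le\ell^jd_0$. Also $|\tilde w_0|\le Cd_0$.

For finite $T$, put $\hat u_t:=f^{t-T}(u_T)$. Telescoping and (5) give
$$|\hat u_t-u_t|\le\sum_{j=t}^{T-1}\ell^{\,j+1-t}\,|u_{j+1}-f(u_j)|\le Cd_0\sum_{j=t}^{T-1}\ell^{\,j+1-t}\rho^jd_j .$$
Using $d_j\le1$, this is at most $C\rho^td_0$. Together with $|\tilde w_t|\le C\rho^td_0$, that proves the first bound. Using $d_j\le\ell^jd_0$ at $t=0$ proves the second. The same series shows that $\hat u_t$ converges as $T\to\infty$, which covers infinite orbits.

If $\mathcal U$ is small, every $\hat u_t$ lies where the cutoff is inactive. Finally, both angles are Lipschitz functions of $\theta_t$, so their differences sum to $O(d_0)$. ∎

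**Lemma B.2 (One step near the valley).** *If $w=O(|x|^2)$, then*
$$m'=m-\tfrac12Q\,\Gamma[Vx,Vx]+O(|x|^3),\tag{6}$$
*with all tensors evaluated at $m$. On $\mathcal C$, after a change of coordinate $x\mapsto x+O(|x|^2)$, we also have*
$$x'=-(I+D(y))x+O(|x|^3).$$

*Proof.* Expand $\nabla\mathcal L$ at $m$. The vector $\theta-m$ is normal to $\mathcal M$, and $QH=0$ at $m$. So the tangential part of $\theta'-m$ is $-\frac12Q\Gamma[Vx,Vx]+O(|x|^3)$, and its normal part is $O(|x|)$. The nearest-point map is constant on normal fibers, and its derivative is $Q+O(|x|)$ within distance $O(|x|)$ of $m$. This proves (6).

Put $\Lambda:=-I-D(y)$. On $\mathcal C$ we have $x'=\Lambda x+N_y(x)+O(|x|^3)$, where $N_y$ is a homogeneous quadratic map. On such maps, the operator $q\mapsto q\circ\Lambda-\Lambda q$ is multiplication by $2$ at $y=0$, so it is invertible for small $y$. Solve $q_y\circ\Lambda-\Lambda q_y=-N_y$. Since $y'-y=O(|x|^2)$, the coordinate $x+q_y(x)$ has the stated update. The change does not affect the form of (6). ∎

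#### Main proof

Let $k=1$. By (1), $Q\Gamma[v,v]=\nabla_{\mathcal M}\lambda$. So (6) gives
$$\delta'=\delta-\tfrac12x^2|\nabla_{\mathcal M}\lambda|^2+O(|x|^3).$$
The GD step is $\theta'-\theta=-\lambda xv+O(x^2)$. By (1),
$$v(\theta')-v(\theta)=-\lambda x\,(\lambda I-H)^+\nabla\lambda+O(x^2).\tag{7}$$
The leading term has flat component $-x\nabla_{\mathcal M}\lambda$, and its norm is $\kappa|x||\nabla_{\mathcal M}\lambda|$. This gives both angle formulas, and (2) follows. ∎

### B.3 Proof of Theorem 4.4

#### Auxiliary results

**Lemma B.3 (Normal form).** *For $k=1$, there are coordinates $(\xi,s,p)\in\mathbb R\times\mathbb R\times\mathbb R^{n-1}$ on $\mathcal C$ in which $\mathcal M=\{\xi=0\}$, $s=\log(1+\delta)+O(|\xi|^3)$, and*
$$\xi'=-\xi\big(e^s+\gamma(s,p)\xi^2+O(|\xi|^3)\big),\qquad s'=s-\xi^2+O(\xi^4),\qquad p'=p+O(|\xi|^3).\tag{8}$$
*Here $\gamma$ is $C^1$. Moreover $\omega^\flat=|\xi|\,g^\flat$ and $\omega=|\xi|\,g$, where $g^\flat$ and $g$ are $C^2$. On $\{\xi=s=0\}$, we have $g^\flat=\sqrt2$ and $g=\sqrt2\,\kappa$.*

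*Proof.* Start from the coordinate $x$ of Lemma B.2. By (C3), we can take coordinates $s:=\log(1+\delta)$ and $p$ on $\mathcal M$, with $p$ constant along the flow lines of $\nabla_{\mathcal M}\lambda$. Put
$$\xi:=\frac{x\,|\nabla_{\mathcal M}\lambda|}{\sqrt{2(1+\delta)}} .$$
The factor multiplying $x$ changes by $O(x^2)$ in one step. Lemma B.2 therefore gives (8), except for an extra term $\beta(s,p)\xi^3$ in $s'$. Replacing $s$ by $s+\beta\xi^3/(1+e^{3s})$ removes that term and preserves the form of the other two equations.

The vectors $Q(\theta)v(\theta')$ and $(I-P(\theta))v(\theta')$ vanish at $\xi=0$. By (7) and (C3), their $\xi$-derivatives there are nonzero. Each is therefore $\xi$ times a smooth nonvanishing vector. Since $\arcsin(z)/z$ is a smooth function of $z^2$, the angles have the stated form. Proposition 4.3 gives the values on $\{\xi=s=0\}$. ∎

#### Main proof

In Steps 1–3 we consider an orbit on $\mathcal C$ that starts near $\theta_*$ with $\xi_0\ne0$. By (8), $\xi_t$ stays nonzero and alternates in sign. Put
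$$a:=|\xi|,\qquad \zeta:=s+ia=re^{i\psi},\qquad 0<\psi<\pi .$$

**Step 1: The polar angle.** With $\gamma=\gamma(0,p)$, equation (8) gives
$$\zeta'=\zeta+ia\zeta+ia\big(\tfrac12s^2+\gamma a^2\big)+O(ar^3).$$
Dividing by $\zeta$ and taking logarithms,
$$\log\frac{\zeta'}{\zeta}=ia+\frac{ia(\frac12s^2+\gamma a^2)}{\zeta}+\frac{a^2}2+O(ar^2).$$
The real and imaginary parts are
$$\log\frac{r'}r=O(ar),\qquad \psi'-\psi=a\Big[1+r\cos\psi\,\big(\tfrac12\cos^2\psi+\gamma\sin^2\psi\big)+O(r^2)\Big].\tag{9}$$

**Step 2: Control for all time.** While the orbit stays in the coordinate chart with $r_t\le2r_0$, (9) gives $\psi_{t+1}-\psi_t\ge a_t/2$. The partial sums of $a_t$ are then at most $2(\pi-\psi_0)$. Summing the equations for $r$ and $p$ gives
$$r_t=r_0\big(1+O(r_0)\big),\qquad p_t=p_0+O(r_0^2).\tag{10}$$
By induction, these bounds hold for all $t$ when $r_0$ is small.

Since $\sum_ta_t<\infty$, the orbit converges and $\sin\psi_t\to0$. The sequence $\psi_t$ is positive and increasing, so its limit is $\pi$. The points $\psi_t$ thus partition $[\psi_0,\pi)$ with mesh $O(r_0)$.

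**Step 3: Summing the angles.** Let $G$ be either $g$ or $g^\flat$. By (10), Taylor expansion at $(0,0,p_0)$ gives
$$G(\xi_t,s_t,p_t)=G_0+G_1\xi_t+G_2s_t+O(r_0^2).$$
For the $G_1$ term, pair consecutive steps and use the alternation of $\xi_t$:
$$\Big|\sum_ta_t\xi_t\Big|\le\sum_t|a_{t+1}^2-a_t^2|\le Cr_0\sum_ta_t^2=O(r_0^2).$$
For the other terms, (9) and (10) give
$$a_t(G_0+G_2s_t)=(\psi_{t+1}-\psi_t)\big[G_0+r_0\Phi(\psi_t)+O(r_0^2)\big],$$
where
$$\Phi(\psi):=\cos\psi\,\Big[G_2-G_0\big(\tfrac12\cos^2\psi+\gamma(0,p_0)\sin^2\psi\big)\Big].$$
The Riemann sum of $\Phi$ differs from $\int_{\psi_0}^\pi\Phi$ by $O(r_0)$. Since $\Phi(\pi-\psi)=-\Phi(\psi)$, we have $\int_0^\pi\Phi=0$. Therefore
$$\sum_ta_t\,G(\xi_t,s_t,p_t)=\pi G_0+O(\psi_0+r_0^2).\tag{11}$$

**Step 4: Returning to the true orbit.** Suppose that the true orbit leaves the ball of half the radius of $\mathcal U$. Its first point outside is still in $\mathcal U$, so Lemma B.1 applies up to that time. The shadow starts with
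$$a_0=O(d_0),\qquad s_0=\log(1+\delta_0)+O(d_0^2),\qquad p_0=p(m_0)+O(d_0^2).$$
For small $c$, its radius $r_0$ is comparable to $|\delta_0|$, and $r_0=|\delta_0|+O(\delta_0^2+d_0)$.

The shadow is either a fixed point or is covered by Step 2. In both cases it stays within $O(|\delta_0|)$ of $\theta_0$, and hence so does the true orbit. For small $c$ this contradicts the exit. Lemma B.1 therefore applies with $T=\infty$, the same estimates hold, and the true orbit converges to a point of $\mathcal M$.

If $\delta_0<0$, then $\pi-\psi_0=O(d_0/|\delta_0|)$, and Step 2 gives (a). If the shadow is fixed, (a) is immediate.

In case (b), the bound $|u_0-\hat u_0|\le Cd_0^2$ shows that $\xi_0\ne0$ when $c$ is small. Also $\psi_0=O(d_0/\delta_0)$. Equation (11), with the values of $G_0$ from Lemma B.3, gives (b).

By (10) and the mesh bound, $\max_ta_t=r_0(1+O(r_0))$ and $s_\infty=-r_0(1+O(r_0))$. This gives (c). ∎

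*Uniformity in the learning rate.* Append $\eta$ to $y$ and to $p$ as a coordinate that GD leaves fixed. Since $\partial_\eta F=0$ on $\mathcal M$, the block form (4) persists. The same proof then gives constants that are uniform for nearby $\eta$.

### B.4 Proof of Theorem 5.1

#### Auxiliary results

Change time in (3) by $d\varphi=A\,dt$. Then
$$A_\varphi=S,\qquad A_{\varphi\varphi}+A=\frac1A .\tag{12}$$
Let $\varphi_*(h)$ be the $\varphi$-distance between consecutive zeros of $S$. By the symmetry $S\mapsto-S$, this is half of the period of (12). Hence $\Omega=2\sqrt2\,\varphi_*$.

Abresch and Langer [14] proved that the period of the positive nonconstant solutions of (12) is a decreasing function of the energy, with limits $\sqrt2\,\pi$ and $\pi$. This is part (c). We rely on their theorem for monotonicity. For completeness, we derive the bounds and limits by a standard comparison argument.

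**Lemma B.4.** *We have $\pi/2<\varphi_*<\pi/\sqrt2$, with $\varphi_*(0^+)=\pi/\sqrt2$ and $\varphi_*(\infty)=\pi/2$.*

*Proof.* For $Y:=A^\nu S$, differentiating twice gives
$$Y_{\varphi\varphi}+\Big[3\nu+1-\frac{3\nu-1}{A^2}+\nu(1-\nu)\frac{S^2}{A^2}\Big]Y=0 .$$
Consecutive zeros of $Y$ are $\varphi_*$ apart. For $\nu=1$, the bracket is less than $4$. For $\nu=\frac13$, it exceeds $2$ between zeros. Sturm comparison gives both strict bounds.

For the limits, define $z$ by $z^2=A^2-1-2\log A$, with the sign of $A-1$. Since $S^2=h^2-z^2$,
$$\varphi_*=\int_{-h}^h\frac{dA}{dz}\,\frac{dz}{\sqrt{h^2-z^2}}=\int_{-\pi/2}^{\pi/2}\frac{dA}{dz}(h\sin\phi)\,d\phi .$$
The function $dA/dz=zA/(A^2-1)$ extends continuously to $z=0$ with value $1/\sqrt2$. It tends to $1$ as $z\to+\infty$ and to $0$ as $z\to-\infty$. Dominated convergence gives both limits. ∎

#### Main proof

We use the coordinates $(\xi,s,p,\tilde w)$ of the untilted loss. The tilted GD map is $F-\epsilon\eta\nabla\mathcal L_1$. We work for as long as $\xi$, $s$ and $p-p_0$ are $O(\sigma)$.

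By (5), $|\tilde w'|\le\rho|\tilde w|+C\epsilon$. Initially $\tilde w_0=O(\epsilon)$, so $\tilde w_t=O(\epsilon)$ throughout. The error $d\,|\tilde w|$ in (5) is then $O(\sigma^3)$.

In this region the gradient of $s$ is $\nabla_{\mathcal M}\lambda(m_0)+O(\sigma)$. So the tilt adds $\epsilon\alpha(m_0)+O(\sigma^3)$ to $s'$, and (8) becomes
$$\xi'=-(1+s)\xi+\epsilon\beta_0+O(\sigma^3),\qquad s'=s+\sigma^2-\xi^2+O(\sigma^3),\qquad p'=p+O(\sigma^2).$$
Here $\beta_0$ is bounded and depends only on $m_0$.

Set $S_t:=s_t/\sigma$ and $A_t:=\pm(-1)^t(\xi_t-\epsilon\beta_0/2)/\sigma$, with the sign chosen so that $A_0>0$. The shift removes the term $\epsilon\beta_0$, leaving
$$S_{t+1}=S_t+\sigma(1-A_t^2)+O(\sigma^2),\qquad A_{t+1}=A_t+\sigma S_tA_t+O(\sigma^2).$$
This is an Euler scheme for (3) with step $\sigma$ and initial error $O(\sigma)$. The discrete Grönwall inequality gives
$$(S_t,A_t)=\big(S(\sigma t),A(\sigma t)\big)+O(\sigma)\qquad(t\le T).$$
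Also $p_t-p_0=O(T\sigma^2)=O(\sigma)$. For small $\epsilon$, the assumed bounds therefore persist up to time $T$.

Both angles are Lipschitz in $(\theta,\epsilon)$, and $\theta_t$ is within $O(\epsilon)$ of $\mathcal C$. Lemma B.3 now gives
$$\delta_t=\sigma S_t+O(\sigma^2),\qquad \omega_t^\flat=\sqrt2\,\sigma A_t+O(\sigma^2),\qquad \omega_t=\kappa(m_0)\,\omega_t^\flat+O(\sigma^2).$$
This proves (a). Summing over the $O(1/\sigma)$ steps gives a Riemann sum for $\Omega(h)$ with error $O(\sigma)$, which proves (b). ∎

### B.5 Proof of Theorem 6.1

#### Auxiliary results

Put $M_j:=\partial_jD(0)$. Since $(H-2I)V=0$ at $\theta_*$, derivatives of the frame do not contribute, and
$$x^\top M_j\tilde x=\Gamma[Vx,V\tilde x,e_j]\quad\text{at }\theta_* .$$
Define the $k\times n$ matrix
$$K(x):=\tfrac1{\sqrt2}\,[\,M_1x,\ \dots,\ M_nx\,].$$
Condition (C3) says that $K(x)\ne0$ for $x\ne0$. Since $K$ is linear, $|x|\le C\|K(x)\|$.

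**Lemma B.5 (Rotation of the leading subspace).** *On $\mathcal C$, within distance $O(R)$ of $\theta_*$,*
$$\omega^\flat=\sqrt2\,\|K(x)\|\,\big(1+O(R)\big).$$

*Proof.* Differentiate $HP=PH$ at $\theta_*$ in a direction $a$. Multiply by $Q$ on the left and by $P$ on the right. Since $QH=0$ and $HP=2P$ there, we get
$$Q\,DP[a]\,P=\tfrac12\,Q\,DH[a]\,P .$$
The GD step is $\theta'-\theta=-2V(0)x+O(R|x|)$. Hence
$$Q(\theta)P(\theta')=Q(\theta)\big(P(\theta')-P(\theta)\big)P(\theta')=-\,Q\,DH[Vx]\,P\,\big|_{\theta_*}+O(R|x|).$$
In the bases $V(0)$ and $(e_j)$, the leading term has matrix $-\sqrt2\,K(x)^\top$. The bound $|x|\le C\|K(x)\|$ turns the remainder into a relative error. ∎

#### Main proof

We may assume that $d_0/\delta_0$ is small, since otherwise a large $C$ makes the claim trivial. Replace the orbit by its shadow from Lemma B.1, which has the same $y_T$. This changes the sum of the angles by $O(d_0)$, and the shadow stays within $O(R)$ of $\theta_*$.

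**Step 1: Centering at the stable point.** Along the shadow, put
$$z:=\sqrt2\,(y-y_T),\qquad r:=\sqrt{|x|^2+|z|^2},\qquad b:=\|K(x)\| .$$
We have
$$D(y)=D(y_T)+\tfrac1{\sqrt2}\sum_jz_jM_j+O(R|z|).$$
Lemma B.2 and the bound $|x|\le Cb$ then give
$$x'=-(I+D(y_T))x-K(x)z+O(Rbr),\qquad z'=z-K(x)^\top x+O(Rbr).\tag{13}$$
Since $b$ and $\|D(y_T)\|$ are $O(R)$, we have $r'\ge(1-CR)r$.

The hypothesis $\delta_T\le0$ means that $D(y_T)\preceq0$. As $D(y_T)$ is small, $\|I+D(y_T)\|\le1$. Hence (13) implies
$$|x'|\le|x|+b|z|+CRbr,\qquad |z'|\ge|z|-b|x|-CRbr.\tag{14}$$

**Step 2: An angle that must reach $\pi/2$.** The function $\lambda$ is Lipschitz, and $\delta_0-\delta_T\ge\delta_0$. The shadow starts within $O(d_0)$ of $\theta_0$. So $|z_0|\ge\delta_0/C$ and $|x_0|\le Cd_0$. In particular, $r_t>0$ for all $t\le T$.

Define $\psi\in[0,\pi/2]$ by $|z|+i|x|=re^{i\psi}$. Then $\psi_0\le Cd_0/\delta_0$. Since $z_T=0$, we have $\psi_T=\pi/2$.

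**Step 3: Bounding its increments.** By (14),
$$rr'\sin(\psi'-\psi)=|x'||z|-|z'||x|\le(1+CR)\,b\,r^2 .$$
Using $r'\ge(1-CR)r$ and $b=O(R)$, we obtain $\psi'-\psi\le(1+CR)\,b$. Summing and applying Lemma B.5 gives
$$\frac\pi2-\frac{Cd_0}{\delta_0}\le\psi_T-\psi_0\le\frac{1+CR}{\sqrt2}\sum_{t<T}\omega_t^\flat .$$
This proves the bound.

**Step 4: Sharpness.** Take the example of Sec. 3, for which $\omega_t=\omega_t^\flat$, with a start as in Theorem 4.4(b). Let $T$ be the first time with $\delta_T\le0$. In the notation of App. B.3,
$$\delta_t=r_0\cos\psi_t+O(r_0^2+d_0),$$
and the mesh of $(\psi_t)$ is $O(r_0)$. Hence $\psi_T=\pi/2+O(\delta_0+d_0/\delta_0)$. By (9) and Lemma B.3,
$$\sum_{t<T}\omega_t=\frac\pi{\sqrt2}+O\Big(\delta_0+\frac{d_0}{\delta_0}\Big).$$
For general $k$, add $k-1$ copies of this loss in separate variables, each initialized exactly at its threshold minimum. Cond. 4.1 holds, and neither the angles nor $T$ change. ∎
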